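# Connections in Networks: The Approximation Threshold of Cost versus Utility

Claude

*Autonomous unpublished manuscript*

**Abstract.** The cost optimization version of the *connection subgraph problem* asks for a cheapest connected subgraph of utility at least $U$ in a graph with $n$ vertices. Conrad et al. proved it NP-hard to approximate within 1.36. The best bounds known to us are $(1-\varepsilon)\ln n$ from below and $O(\log n)$ from above. We determine the threshold, with its leading constant, even for algorithms that may miss a fraction $\delta$ of $U$, where $\delta$ is bounded away from 1. It is
$$\rho(n,\delta)=(1-\delta)\,\ln\min\{n,\ (\ln n)/\delta\}.$$
The lower bound needs no terminals. It assumes a mild regularity condition on $\delta=\delta(n)$, and that NP has no quasi-polynomial time algorithms. The matching algorithm is deterministic. It allows any number of terminals when $\delta=0$, and a constant number otherwise. In particular, the threshold for cost optimization itself is $\ln n$, assuming only P $\ne$ NP. Under the quasi-polynomial assumption, we also show that the threshold for utility optimization without terminals is $\ln\ln n$.

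## 1 Introduction

Many network design tasks involve two competing quantities: the cost of the selected vertices and the benefit they provide. A wildlife corridor, for example, is a connected set of land parcels that should be both affordable and ecologically valuable. Conrad, Gomes, van Hoeve, Sabharwal, and Suter [9] formalized this as the *connection subgraph problem*. They showed that minimizing the cost for a desired utility is NP-hard to approximate within 1.36, even without terminals. We ask what the correct factor is, and how it changes if a planner accepts somewhat less utility.

Stronger bounds are known under other names. Cost optimization is the node-weighted quota Steiner tree problem. The Set Cover reduction for node-weighted Steiner tree [14], combined with [10, 18], makes it NP-hard to approximate within $(1-\varepsilon)\ln n$. An $O(\log n)$ approximation follows from the framework of Moss and Rabani [19], whose prize-collecting subroutine was later corrected [2, 15]. For the special case of connecting $k$ terminals, Guha and Khuller [11] obtained $(1.35+\varepsilon)\ln k$.

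Utility optimization is the budgeted node-weighted Steiner tree problem. Without terminals, Bateni, Hajiaghayi, and Liaghat [2] approximate it within $O(\log n)$. Kortsarz and Nutov [16] proved a lower bound of $\Omega(\log\log n)$ unless NP has quasi-polynomial time algorithms, even if the budget may be exceeded by a constant factor. Their result is the closest predecessor of our lower bounds, which add the exact constant and the dependence on the missed utility.

We show that reaching a fraction $1-\delta$ of the desired utility costs a factor $\rho(n,\delta)$. The table gives a preview. Each entry is tight within a factor $1\pm\varepsilon$, for every fixed $\varepsilon>0$, on instances without terminals. The lower bound in the first row is the known one and assumes P $\neq$ NP. The other lower bounds use the quasi-polynomial assumption.

| Task | Threshold |
|---|---|
| Cost optimization, $\delta=0$ | $\ln n$ |
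| $\delta=n^{-a}$, with $0<a\le1$ | $a\ln n$ |
| $\delta=(\ln n)^{-a}$, with $a>0$ | $(1+a)\ln\ln n$ |
| Constant $\delta\in(0,1)$ | $(1-\delta)\ln\ln n$ |
| Utility optimization, no budget violation | $\ln\ln n$ |

The lower bounds come from composing a Set Cover instance with itself. The algorithm rounds a linear program. It divides vertices of similar fractional value into roughly $\ln n$ batches and lets each batch lose a fraction of about $\delta/\ln n$. Covering with this loss costs a factor $\ln((\ln n)/\delta)$.

A further difficulty is to meet the cost and utility bounds simultaneously. Combining two Lagrangian solutions as black boxes loses a constant factor already for partial covering [17]. We avoid this loss by interpolating between nested subgraphs.

Section 2 gives the definitions, and Section 3 proves the lower bounds. Section 4 decomposes solutions of the linear program. Section 5 derives the algorithms, and Section 6 lists what remains open.

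## 2 Connection Subgraph Problem

We identify an induced subgraph with its vertex set $H$. We write $c(H)$ and $u(H)$ for its total cost and utility.

**Definition 1 (Connection Subgraph Problem [9]).** *An instance consists of an undirected graph $G=(V,E)$ with $n$ vertices, terminals $T\subseteq V$, and non-negative integer costs $c(v)$ and utilities $u(v)$. A solution is a connected set $H\supseteq T$.*

- **Cost Optimization:** given $U$, minimize $c(H)$ subject to $u(H)\ge U$. The minimum is denoted OPT.
- **Utility Optimization:** given $C$, maximize $u(H)$ subject to $c(H)\le C$.

**Definition 2 (Relaxed Approximation).** *An $(\alpha,\delta)$-approximation is a polynomial time algorithm that, on feasible instances of cost optimization, returns a solution with $c(H)\le\alpha\cdot\mathrm{OPT}$ and $u(H)\ge(1-\delta)U$.*

Ordinary approximation is the case $\delta=0$, and we put $\rho(n,0)=\ln n$. All guarantees refer to sufficiently large $n$. We write QP for $\mathrm{DTIME}(n^{\mathrm{polylog}\,n})$.

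## 3 NP-Hardness and Hardness of Approximation

Consider a Set Cover instance with ground set $X_0$, family $\mathcal S$, and optimum $k$. Let $N=1+|X_0|+|\mathcal S|$. For every fixed $\xi>0$, approximating Set Cover within $1-\xi$ times the natural logarithm of the instance size is NP-hard [10, 18]. In particular, so is approximating it within $(1-\xi)\ln N$. The greedy algorithm covers any $q\ge1$ elements with at most $(1+\ln q)k$ sets. We may assume that $k$ is known, by trying all values.

Our construction is recursive. Layered and recursive uses of covering instances appear in earlier hardness proofs, such as [8, 13].

For $X\subseteq X_0$ with $q=|X|\ge2$, and for $h\ge1$, define a graph $G_h(X)$ without terminals:

- Each string $\nu$ over $X$ of length at most $h$ is a vertex of cost 0. Its utility is 1 if $|\nu|=h$, and 0 otherwise.
- For $|\nu|<h$ and $S\in\mathcal S$, there is a vertex $(\nu,S)$ of cost $q^{h-1-|\nu|}$ and utility 0. It is adjacent to $\nu$, and to $\nu e$ for every $e\in S\cap X$.

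There are at most $N^h$ vertices, and we may pad the graph with isolated vertices of utility 0. Using an optimal cover below every string collects the full utility $q^h$ at cost at most $C_h=hkq^{h-1}$.

Call a family $\mathcal A\subseteq\mathcal S$ *$\xi$-efficient* if it leaves $q'$ elements of $X$ uncovered and
$$|\mathcal A|<(1-\xi)\,k\ln\frac{q+1}{q'+1}.$$

**Lemma 1.** *Let $0<\xi<1$, $0<\beta\le1$, and $\Lambda=-\ln\big(\frac{1-\beta}{\beta h}+\frac1q\big)$. Given a connected set $H$ in $G_h(X)$ with*
$$u(H)\ge\beta q^h\qquad\text{and}\qquad c(H)<\big((1-\xi)\beta\Lambda-2/h\big)\,C_h, \tag{1}$$
*one can find a $\xi$-efficient family in time polynomial in the size of the graph.*

*Proof.* Condition (1) forces $\Lambda>0$. Add to $H$ a path from the empty string to one of its strings of length $h$. This costs at most $2q^{h-1}\le 2C_h/h$. Call the result $H'$.

For each string $\nu\in H'$ with $|\nu|<h$, let $\mathcal A_\nu=\{S:(\nu,S)\in H'\}$. Let $f_\nu$ be the fraction of $X$ that this family leaves uncovered. Suppose that no $\mathcal A_\nu$ is efficient. Then $|\mathcal A_\nu|\ge-(1-\xi)k\ln(f_\nu+1/q)$ for every such $\nu$.

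Give each string $\nu$ the weight $q^{-|\nu|}$, and let $w_i$ be the total weight of the strings of length $i$ in $H'$. If $\nu e\in H'$, then connectivity implies that $\nu\in H'$ and that $\mathcal A_\nu$ covers $e$. Hence $1=w_0\ge\dots\ge w_h\ge\beta$, and
$$\sum_\nu q^{-|\nu|}f_\nu\le\sum_{i<h}(w_i-w_{i+1})\le1-\beta .$$
Put $W=\sum_{i<h}w_i\ge\beta h$. Jensen's inequality gives
$$\frac{c(H')}{q^{h-1}}\ge\sum_\nu q^{-|\nu|}|\mathcal A_\nu|\ge-(1-\xi)kW\ln\Big(\frac{1-\beta}{W}+\frac1q\Big)\ge(1-\xi)k\beta h\Lambda .$$
This contradicts (1). $\square$

Suppose that we can satisfy (1), for a fixed $\xi$, whenever $q\ge\sqrt N$. We then repeatedly choose an efficient family for the uncovered elements until only $q_1<\sqrt N$ remain, and finish greedily. Each family covers a new element, and the logarithms telescope. For large $N$, the number of sets used is at most
$$k\Big((1-\xi)\ln\frac{N}{q_1+1}+\ln(q_1+1)+1\Big)\le(1-\xi/3)\,k\ln N. \tag{2}$$
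This ratio is NP-hard to achieve.

**Theorem 1 (NP-Hardness for All Constants).** *Unless P = NP, there is no $(\alpha,\delta)$-approximation for any constants $\alpha$ and $\delta<1$, even without terminals.*

*Proof.* Take $\xi=1/2$, $\beta=1-\delta$, and a constant $h$ with $\frac12\beta\ln(\beta h)-2/h>\alpha$. For $q\ge h$ we have $\Lambda\ge\ln(\beta h)$. Running the algorithm on $G_h(X)$ with $U=q^h$ therefore gives (1). We obtain (2) in polynomial time. $\square$

A growing depth $h$ gives the sharp bound. Call $\delta(n)\ge0$ *regular* if it is rational, computable in time polynomial in $n$, bounded away from 1, and satisfies $\delta(n+1)\ge\delta(n)/2$. Up to rounding and for large $n$, this covers all the choices in the table.

**Theorem 2 (Hardness of Approximation).** *Fix $0<\varepsilon<1$ and assume NP $\not\subseteq$ QP. Even without terminals:*

1. *there is no $((1-\varepsilon)\rho(n,\delta),\delta)$-approximation for any regular $\delta=\delta(n)$;*
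2. *utility optimization cannot be approximated within $(1-\varepsilon)\ln\ln n$ in polynomial time.*

*Proof.* Let $\xi=\varepsilon/3$ and $h=\lceil(\ln N)^{1/\xi}\rceil$. Then $N^h$ is quasi-polynomial in $N$, and $\ln h\ge(1-\xi)\ln\ln N^h$. For part 1, put $g(n)=\ln\min\{n,1/\delta(n)\}$ and distinguish two cases.

Suppose first that $g(N^h)\le\frac13\ln N$. Pad $G_h(X)$ to $n=N^h$ vertices, and let $\delta=\delta(n)\ge N^{-1/3}$ and $\beta=1-\delta$. For $q\ge\sqrt N$ we have $1/q\le\delta/h$, so $\Lambda\ge\ln(h/\delta)-O(1)$. Therefore
$$(1-\xi)\beta\Lambda-2/h\ge(1-\xi)^2\rho(n,\delta)-O(1)>(1-\varepsilon)\rho(n,\delta).$$
The assumed algorithm yields (1), and hence (2), in quasi-polynomial time.

Otherwise, let $n\in[N,N^h]$ be smallest with $g=g(n)>\frac13\ln N$. Then $g\le\ln N$, since either $n=N$ or $g(n)\le g(n-1)+\ln2$. Also $\rho(n,\delta(n))\le g+O(\ln\ln N)$.

Run the algorithm on $G_1(X_0)$, padded to $n$ vertices, with $U=|X_0|$. The sets in its output leave at most $Ne^{-g}$ elements uncovered, after we add one set if the output is a single element. Finishing greedily gives a cover of size at most
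$$k\big((1-\varepsilon)g+\ln N-g+O(\ln\ln N)\big)\le(1-\varepsilon/4)\,k\ln N.$$
This proves part 1.

For part 2, pad $G_h(X)$ to $n=N^h$ vertices and use the budget $C_h$. The output has utility at least $\beta q^h$, where $\beta=1/((1-\varepsilon)\ln\ln n)$. For $q\ge\sqrt N$ we have $\Lambda\ge\ln(\beta h)=(1-o(1))\ln h$. Thus $(1-\xi)\beta\Lambda-2/h\ge(1-\xi)^2/(1-\varepsilon)-o(1)>1$, and (1) holds again. $\square$

## 4 Linear Programming Model

From now on $1/\varepsilon\ge10$ is a fixed integer, and $n$ is a sufficiently large upper bound on $|V|$. Constants in $O(\cdot)$ are absolute, while those in $O_\varepsilon(\cdot)$ may depend on $\varepsilon$.

Fix a root $r$ and a number $C>0$. Following [2], call $G$ *$C$-proper* if every vertex is joined to $r$ by a path of cost at most $C$, endpoints included. Assume that $G$ is $C$-proper. We also assume $|V|\ge2$, since a single vertex needs no rounding. We use the standard relaxation
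$$
\begin{aligned}
\text{maximize }\ &\textstyle\sum_v u(v)x_v\\
\text{s.t. }\ &\textstyle\sum_v c(v)x_v\le C,\\
&\textstyle\sum_{w\in S}x_w\ge x_v&&\text{for all $v$ and all $S\subseteq V$ meeting every $r$–$v$ path},\\
&x_v=1&&\text{for } v\in T\cup\{r\},\\
&0\le x_v\le1&&\text{for } v\in V.
\end{aligned}\tag{3}
$$
It is solvable in polynomial time, with minimum vertex cuts as the separation oracle. Fix a feasible $x$.

Form $G^+$ by subdividing every edge of $G$ and attaching a pendant vertex to every $v\in V$. The new vertices are called *points* and have cost 0. The pendant point at $v$ is the *site* of $v$. It takes over the utility of $v$ and inherits the value $x_v$. The site of $r$ is denoted $0$. A connected subgraph of $G^+$ containing $0$ and $r$ gives a connected set in $G$ with the same cost and at least the same utility.

Let $\lambda_1=M=n^{10}$ and $\lambda_{\ell+1}=\lfloor\lambda_\ell/(1+\varepsilon)\rfloor$. Let $L$ be the last index with $\lambda_L\ge n^8$. Then $L=\Theta_\varepsilon(\ln n)$ and $\lambda_L\le2n^8$, and consecutive ratios lie in $[1+\varepsilon,1+2\varepsilon]$.

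The *class* of a site $j$ is the largest $\ell\le L$ with $\lambda_\ell\ge(1+\varepsilon)Mx_j$, or 1 if there is no such $\ell$. For a site $j$ of class $\ell$, write $\lambda(j)=\lambda_\ell$. Thus $\lambda(j)\le(1+4\varepsilon)Mx_j+\lambda_L$. The sites of $T\cup\{r\}$ have class 1.

Define a hypergraph on the points. For each $v\in V$, take $n_v=\lceil(1+4\varepsilon)Mx_v\rceil+\lambda_L$ hyperedges, each equal to the neighborhood of $v$ in $G^+$. By (3) and Menger's theorem, every site $j\neq0$ has $\lambda(j)$ hyperedge-disjoint paths to $0$. Since $c(v)\le C$ for all $v$,
$$\sum_v n_vc(v)\le Z:=(1+5\varepsilon)MC .$$

We simplify this hypergraph using the Reduction Lemma of Chekuri and Korula [6]. The *element connectivity* of two terminals in a graph is the maximum number of paths between them that share no edge and no non-terminal. The lemma states that, for any edge between two non-terminals, either its deletion or its contraction preserves the element connectivity of all terminal pairs. The following consequence is known [3, 5].

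**Lemma 2.** *Let $j$ be a point of a hypergraph. In polynomial time, one can partition the hyperedges containing $j$ into groups with the following property. Replacing each group by its union minus $j$ preserves the maximum number of hyperedge-disjoint paths between any two other points.*

*Proof.* Take the incidence graph, with the points as terminals. Replace $j$ by a clique on its neighbors, which preserves element connectivity among the other points. Apply the Reduction Lemma until no two non-terminals are adjacent, testing each step by maximum flow. The contracted sets are the groups. $\square$

Put
$$s=4/\varepsilon,\qquad \gamma=1/\lceil(\ln n)^\varepsilon\rceil,\qquad K=\lceil2\gamma^{-1}\ln n\rceil+1 .$$
The next lemma separates the part of $x$ that will be paid for many times, the hubs, from the parts that will be paid for only $O_\varepsilon(1)$ times. Walks are in $G^+$, and their costs count repeated visits.

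**Lemma 3.** *In polynomial time, one can number the points $0,1,2,\dots$, with the sites first and in order of nondecreasing class, and divide the sites into intervals called* epochs. *The set $\{0\}$ is an epoch, and the other sites of each class form at most $K$ epochs. One can also find the following objects.*

1. Hubs. *Each hub is a copy of a vertex $v\in V$. It has a site called its* head, *and a walk called its* stem *from the head to a neighbor of $v$. Let $Z_\ell$ be the total cost of the hubs with heads of class $\ell$, including their stems. Then $\sum_\ell Z_\ell\le(1+\varepsilon)Z$.*
2. Legs, *of total cost at most $Z$. A leg of a site $j$ is a walk from $j$ to a neighbor of a specified hub, whose head lies in an earlier epoch than $j$. Different legs of $j$ have different hubs.*
3. Tours, *which are closed walks of total cost at most $(2s+6)Z$.*

*A* $j$-gap *is a segment of a tour between cyclically consecutive occurrences of points smaller than $j$. (A tour with one such occurrence is a single gap.) If a site $j\ne0$ is visited by $g_j$ of the $j$-gaps, then it has at least $\lambda(j)-2g_j$ legs.*

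*Proof.* We eliminate all points other than $0$ by Lemma 2. The subdivision points go first and count as one extra epoch. The sites of classes $L,L-1,\dots,1$ follow, one epoch at a time. Points are numbered in the reverse order of elimination, and "earlier" always refers to this numbering.

*The forest.* Each hyperedge carries a tree, its *block*, which contains exactly one *active* copy of each point of the hyperedge. Initially a block is a star. Its center is a *clone* of the corresponding vertex $v$, and its leaves are copies of the neighbors of $v$ in $G^+$.

When $j$ is eliminated, we glue the blocks of each group by identifying their active copies of $j$. If $j$ is a site, the resulting nodes are its *principal* copies. In each glued block, one active copy of each remaining point stays active. All other copies stay in the tree but are inactive from then on.

The result is a forest whose clones cost at most $Z$ in total and whose walks map to walks in $G^+$. A *branch* at a node is a component of its tree after that node is removed. Two facts hold for every site $j\ne0$.

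(A) The principal copies of $j$ have, in total, at least $\lambda(j)$ branches containing a copy of an earlier point. Indeed, when $j$ is eliminated it still has $\lambda(j)$ disjoint paths to $0$, so that many hyperedges contain both $j$ and an earlier point.

(B) A path between two principal copies of $j$ contains a copy of an earlier point. Indeed, just after the elimination of $j$ they lie in different blocks, and all further gluing is at earlier points.

*Choosing an epoch.* Suppose that $n'\geq 1$ sites other than $0$ remain in the current class. For a clone $w$, let $d_w$ be the number of its current branches that contain an active copy. Choose one active copy in each as a *representative*. These are copies of distinct points.

Call $w$ *unlucky* for a set $A$ of the $n'$ sites if $d_w\ge2s+4$ and at least half of its representatives are copies of points in $A$. Let $Y=\sum_{w\text{ unlucky}}d_wc(w)$. Put each of the $n'$ sites into $A$ independently with probability $\gamma$. Since $d\,2^d\gamma^{d/2}\le(16\gamma)^{d/2}$, we have
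$$\mathbb E\,Y\le\mu:=(16\gamma)^sZ .$$
The method of conditional expectations finds $A$ with $|A|/(\gamma n')-Y/(2\mu)\ge1/2$. Hence $|A|\ge\gamma n'/2$ and $Y\le2\mu/\gamma$. We make $A$ an epoch and eliminate its sites in any order.

Each class then has at most $K$ epochs. The sum of $Y$ over all epochs is at most
$$2LK\mu/\gamma=O_\varepsilon\big((\ln n)^2\gamma^{s-2}\big)Z\le Z. \tag{4}$$

*Hubs and legs.* Order the copies of points by point number. Among copies of the same point put the principal ones first, and break other ties arbitrarily. Root each final tree at its first copy, and label each node by the first copy in its subtree. Labels exist because no clone is a leaf.

The nodes with label $z$ form a path $P(z)$ going up from $z$. Unless $z$ is the root, this path *hangs* at the parent of its top node. These paths are pairwise disjoint.

A clone is a hub if at least $s$ paths hang at it. Consider the first $s$ of them in label order. The cheapest is the stem, and the point of its label is the head. By disjointness, all stems together cost at most $Z/s$, which gives item 1.

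A path $P(z)$ hanging at a hub is a leg if $z$ is principal and belongs to a later epoch than each of these first $s$ labels. Hubs whose heads are not sites have no legs, and we discard them. Two legs of $j$ at the same hub would violate (B). This gives item 2.

*Tours.* For every path $P(z)$ hanging at a clone, delete the edge joining it to that clone, unless $z$ is principal and $P(z)$ is not a leg. The tours are the depth-first traversals of the remaining nontrivial components. A node is visited as many times as its degree.

To bound the degree of a clone $w$, consider the hanging paths still attached to it, if there are any. Let $z$ be their last label, let $A$ be its epoch, and take $d_w$ at the time $A$ was chosen. A branch with no active copy at that time never acquires another principal copy. So at most $d_w$ hanging paths are still attached.

Suppose that $d_w\ge2s+4$ and that $w$ was not unlucky for $A$. Then at least $s+2$ branches contain copies from epochs before $A$. Excluding the parent branch and the child with the same label as $w$ leaves $s$ hanging paths with labels from such epochs. This makes $P(z)$ a leg, a contradiction.

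Thus the degree of $w$ is at most $2s+5$, or else it is at most $d_w+2$ for an epoch in which $w$ was unlucky. Item 3 follows from (4).

*Counting gaps.* Let $z$ be a principal copy of $j$. Call a branch at $z$ *good* if it contains a copy of an earlier point.

Suppose that $d\ge1$ child subtrees of $z$ are good, so that $z$ has at most $d+1\le2d$ good branches. We deleted no edge from $z$ to a child, and no edge inside a path $P(\cdot)$. The component of $z$ therefore has earlier points in $d$ different branches at $z$. Hence at least $d$ of the $j$-gaps visit $z$.

Suppose instead that only the parent branch is good. By (B), $z$ is its own label. The label of the node at which $P(z)$ hangs precedes $z$. It cannot be another principal copy of $j$, since by (B) the subtree of that node would then contain a still earlier copy. So this label is a copy of an earlier point. Consequently, either $P(z)$ is a leg, or its edge was kept and some $j$-gap visits $z$.

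By (B), no $j$-gap visits two principal copies of $j$. Summing over $z$ and using (A) finishes the proof. $\square$

## 5 Matching Approximation Algorithms

We first turn the decomposition into a list of subgraphs. The exchange step for tours follows the known method of packing trees by undoing splitting-off operations [1, 4]. The random placement of hubs is related to the random coloring of non-terminals in [7].

Define
$$\tau(\delta)=\Big\lceil\frac{\ln(2K/\delta)+2}{1-4\varepsilon}\Big\rceil\le(1+O(\varepsilon))\ln\frac{\ln n}{\delta}.$$

**Lemma 4.** *Let $1\le a\le b\le L$ and $n^{-2}\le\delta\le\varepsilon$. Call $0$ and the sites of class less than $a$* anchors. *In polynomial time, one can find a list of $\lambda_a$ subgraphs of $G^+$ such that:*

1. *every component of every subgraph contains an anchor;*
2. *every site $j$ with class in $[a,b]$ lies in at least $(1-\delta)\lambda(j)$ of the subgraphs;*
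3. *the total cost is at most $\tau(\delta)\sum_{\ell=a}^bZ_\ell$ plus an error term, which is $O_\varepsilon(Z)$ if $a=1$ and $O_\varepsilon(Z\ln(1/\delta))$ otherwise.*

*Proof.* Let $\eta=\delta/(2K)$. Number the epochs of each class from 1, omitting $\{0\}$. A non-anchor site $j$ in the $e$-th epoch of its class gets the target
$$p_j=(1-\delta/2)(1-\eta)^e\lambda(j)\ge(1-\delta)\lambda(j).$$
We have $(1-\eta)^K\ge1-\delta/2\ge1/(1+\varepsilon)$. So the targets are nonincreasing, and $p_i\ge p_j/(1-\eta)$ whenever $i$ is in an earlier epoch than $j$.

Take $1/\varepsilon$ copies of each tour. We maintain $\lambda_a$ connected multigraphs, called *networks*. Initially each is a single node representing all anchors. We process the non-anchor sites of classes $a,\dots,b$ in increasing order.

Just before $j$ is processed, the other nodes of a network are hubs and sites smaller than $j$. Its edges are stems, legs, and $j$-gaps. Each gap is used at most once over all networks. Let $S_i$ be the set of networks that have $i$ as a node. We ensure $|S_i|\ge p_i$ when $i$ is processed, and $S_i$ never changes afterwards. For an anchor, $S_i$ consists of all networks.

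Call a hub *old* if its head has class less than $a$, and *new* if its head has class in $[a,b]$. A new hub makes $\tau(\delta)$ *draws*, and an old hub makes $\lceil(\ln(2/\delta)+2)/\varepsilon\rceil$. The draws take place just after the head $i$ is processed, or at the start if $i$ is an anchor. Each draw selects a network in $S_i$ and adds the hub and its stem to it. We specify the selection below.

To process $j$, we first update the gaps. Each $j$-gap visiting $j$ has two *halves*: the part before the first visit and the part after the last. Both are $(j+1)$-gaps. We remove the used gaps that visit $j$ one at a time.

- If the network does not yet contain $j$, insert both halves.
- Otherwise, at most one half is needed to restore connectivity, and we insert only that one.

Thus every gap visiting $j$ either brings $j$ into a new network or has an unused half. Write $\lambda=\lambda(j)$.

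*Case 1: $g_j\ge\varepsilon\lambda$.* Because the tours were copied, $|S_j|$ plus the number of unused halves is at least $\lambda$. While $|S_j|<p_j$, take an unused half, and let $i<j$ be its other end. Since $|S_i|\ge p_j>|S_j|$, some network contains $i$ but not $j$. Add the half to that network.

*Case 2: $g_j<\varepsilon\lambda$.* Now $j$ has at least $(1-2\varepsilon)\lambda$ legs. Let $D_j$ be their total cost. Discard those that cost more than $D_j/(\varepsilon\lambda)$, which leaves at least $(1-3\varepsilon)\lambda$.

If at least $\varepsilon\lambda$ of these lead to old hubs, retain only those and put $\zeta=\delta/2$. Otherwise retain the legs leading to new hubs, of which there are at least $(1-4\varepsilon)\lambda$, and put $\zeta=\eta$. These choices do not depend on the draws.

In both cases, the hubs of the retained legs make at least $\lambda(\ln(1/\zeta)+2)$ draws before $j$ is processed. Each draw is from a set of at least $\Pi:=p_j/(1-\zeta)$ networks, and $\Pi\le\lambda$. We claim that the draws can be made to reach at least $p_j$ different networks, for all such $j$ simultaneously. Given the claim, adding legs to at most $\lambda$ networks achieves $|S_j|\ge p_j$ at cost at most $D_j/\varepsilon$.

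To prove the claim, suppose that $X<p_j$ networks have been reached for $j$. A uniform draw reaches another one with probability at least $1-X/\Pi\geq\zeta$. Consider the chain that moves from $X$ to $X+1$ with probability exactly $1-X/\Pi$. Its time to go from 0 to $\lceil p_j\rceil$ is a sum of independent geometric variables. The variance is at most $\lambda/\zeta^2$, and the mean is at most
$$\frac1\zeta+\int_0^{p_j}\frac{dX}{1-X/\Pi}\le\frac1\zeta+\lambda\ln\frac1\zeta .$$
As $\zeta\ge n^{-3}$ and $\lambda\ge n^8$, the number of draws exceeds the mean by at least $\lambda$. By Chebyshev's inequality, the chain fails to arrive in time with probability at most $n^{-2}$.

Let $\phi_j$ be the failure probability of this chain, started from the current value of $X$ with the remaining number of draws. It is computable by dynamic programming and is nonincreasing in $X$. Hence a uniform draw does not increase its expectation. We choose every draw to minimize $\sum_j\phi_j$. This sum starts below 1 and stays below 1. When $j$ is processed, $\phi_j\in\{0,1\}$, so $\phi_j=0$. This proves the claim.

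Finally, replace the edges of each network by their walks in $G^+$. The gaps cost $O_\varepsilon(Z)$ in total, and the legs cost at most $Z/\varepsilon$. The new hubs and their stems cost at most $\tau(\delta)\sum_{\ell=a}^bZ_\ell$. The old ones exist only if $a>1$, and cost $O_\varepsilon(Z\ln(1/\delta))$. $\square$

We also need to take a prescribed fraction of a connected set. Trimming arguments of this kind appear in [2, 12].

**Lemma 5.** *The following constructions take polynomial time.*

1. *Given a rooted tree with vertex costs and $B>0$, one can partition its non-root vertices into pieces, all but at most one of cost at least $B$. Each piece has a* top *vertex, inside or outside it, such that the piece with its top is connected and the piece without its top costs less than $2B$.*
2. *In a $C$-proper graph, let $Q\subseteq R$ be connected sets containing the root, and let $\theta\in[0,1]$. One can find a connected $Q'\supseteq Q$ with*
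$$u(Q'\setminus Q)\ge\theta\,u(R\setminus Q),\qquad c(Q'\setminus Q)\le(1+\varepsilon)\theta\,c(R\setminus Q)+3C/\varepsilon .$$

*Proof.* For part 1, treat the root as free. While the tree costs at least $B$, take a deepest vertex $v$ whose subtree costs at least $B$. If its child subtrees together cost at least $B$, remove a minimal collection of them that does. Otherwise remove the whole subtree of $v$. In both cases the top is $v$. The non-root vertices left at the end form the last piece, with the root as top.

For part 2, contract $Q$ to a root and apply part 1 to a spanning tree of $R$, with $B=C/\varepsilon$. Sort the pieces by decreasing ratio of utility to cost, with a piece of cost 0 first. Take the shortest prefix with utility at least $\theta u(R\setminus Q)$.

Put $D=c(R\setminus Q)$. Without its last piece, the prefix costs at most $\theta D$. So it has at most $\theta D/B+2$ pieces, and the last costs at most $2B+C$. Join each top outside $Q$ to the root by a path of cost at most $C$. The total is at most $(1+\varepsilon)\theta D+2C/\varepsilon+3C$. $\square$

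**Lemma 6.** *Let $G$ be $C$-proper, let $x$ be feasible for (3), and let $0\le\delta\le\varepsilon$. In polynomial time, one can find a connected set $H\ni r$ with*
$$u(H)\ge(1-\delta)\sum_vu(v)x_v,\qquad c(H)\le(1+O(\varepsilon))\,C\ln\min\{n,(\ln n)/\delta\}.$$
*If $\delta=0$, then $T\subseteq H$.*

*Proof.* Put $\sigma=\varepsilon^4/20$, $\delta_1=\sigma\max\{\delta,1/n\}$, and $t=\tau(\delta_1)\ge\tau(\sigma)$. Then $t\le(1+O(\varepsilon))\ln\min\{n,(\ln n)/\delta\}$.

Choose an integer $m\in(\varepsilon^{-2},2\varepsilon^{-2}]$ with
$$\sum_{\ell\le m}Z_\ell\,\frac{\lambda_{m+1}}{\lambda_\ell}\le\varepsilon\sum_\ell Z_\ell . \tag{5}$$
It exists because the left sides, summed over the $\varepsilon^{-2}$ candidates, total at most $\sum_\ell Z_\ell\sum_{i\ge1}(1+\varepsilon)^{-i}=\varepsilon^{-1}\sum_\ell Z_\ell$.

Call a site *high* if its class is at most $m$, and *low* otherwise. Let $u_{\rm hi}$ and $u_{\rm lo}$ be the restrictions of $u$ to these sites. Let $U_{\rm hi}$ and $U_{\rm lo}$ be their contributions to the objective of (3).

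Apply Lemma 4 with the following values of $(a,b,\delta)$:
$$(1,1,\delta_1),\qquad(\ell,\ell,\sigma)\ \text{ for }2\le\ell\le m,\qquad(m+1,L,\sigma).$$
Let $F_1,\dots,F_{m+1}$ be independent uniform members of the resulting lists. There are at most $M^{m+1}$ outcomes, so we can enumerate them.

Let $R_\ell$ be the component of $0$ in $\{0\}\cup F_1\cup\dots\cup F_\ell$. These sets are nested. Every site in $F_\ell$ is connected there to an anchor, and $R_{\ell-1}$ is independent of $F_\ell$. By induction, a site of class $\ell\le m$ is missing from $R_\ell$ with probability at most $\ell\sigma$. For $\ell=1$, the bound is $\delta_1$.

Put $\kappa=M/\lambda_{m+1}\ge(1+\varepsilon)^m\ge1/\varepsilon$. For a low site $j$, the same argument gives
$$\Pr[j\in R_{m+1}]\ge\big(1-(m+1)\sigma\big)\frac{\lambda(j)}{\lambda_{m+1}}\ge\kappa x_j . \tag{6}$$

*High sites.* Let $y_\ell=\lambda_\ell/M$ and $\Phi=\sum_{\ell\le m}y_\ell\, c(F_\ell)$. By Lemma 4,
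$$\mathbb E\,\Phi\le\bar\Phi:=\frac tM\sum_{\ell\le m}Z_\ell+O_\varepsilon(C).$$
Write $V_\ell$ for the set of sites of class $\ell$. Consider the following three conditions.

- $\Phi\le(1+\varepsilon)\bar\Phi$. By Markov's inequality, this fails with probability at most $1-\varepsilon/2$.
- $u(V_1\setminus R_1)\le\delta u(V_1)$, and moreover $V_1\subseteq R_1$ if $\delta<1/n$. This fails with probability at most $\sigma$, by Markov's inequality if $\delta\ge1/n$ and by a union bound otherwise.
- $\sum_{\ell=2}^my_\ell\, u(V_\ell\setminus R_\ell)\le\frac\varepsilon2\sum_{\ell=2}^my_\ell\, u(V_\ell)$. This fails with probability at most $2m\sigma/\varepsilon\le\varepsilon/5$.

The failure probabilities sum to less than 1, so we can fix an outcome satisfying all three.

Let $I\in\{1,\dots,m\}$ be random with $\Pr[I\ge\ell]=y_\ell$. Then $\mathbb E\,c(R_I)\le\Phi$. Sites $j$ of class $\ell\ge2$ satisfy $y_\ell\ge(1+\varepsilon)x_j$, and $(1-\varepsilon/2)(1+\varepsilon)\ge1$. Hence
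$$\mathbb E\,u_{\rm hi}(R_I)\ge\sum_{\ell\le m}y_\ell\,u(V_\ell\cap R_\ell)\ge(1-\delta)U_{\rm hi}.$$

Minimizing the expected cost over all distributions of $I$, subject to $\mathbb E\,u_{\rm hi}(R_I)\ge(1-\delta)U_{\rm hi}$, is a linear program. A basic optimal solution uses at most two indices $i\le i'$, with probabilities $1-\theta$ and $\theta$. Apply Lemma 5(2) in $G^+$ to $R_i\subseteq R_{i'}$, with this $\theta$ and the utility $u_{\rm hi}$. We obtain a connected set containing $R_1$, with high utility at least $(1-\delta)U_{\rm hi}$ and cost at most
$$(1+\varepsilon)^2\bar\Phi+3C/\varepsilon. \tag{7}$$

*Low sites.* Let $R=R_{m+1}$ range over all outcomes again, and start with $Q=\{0\}$. While $u_{\rm lo}(Q)<U_{\rm lo}$, inequality (6) gives $\mathbb E\,u_{\rm lo}(R\setminus Q)\ge(\kappa-1)U_{\rm lo}$. So some outcome adds positive low utility, at a cost per unit of at most $\mathbb E\,c(R)/((\kappa-1)U_{\rm lo})$. Add it to $Q$. In the last step, use Lemma 5(2) to take only the fraction needed to reach $U_{\rm lo}$.

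There are at most $n$ steps, and their total cost is at most $(1+\varepsilon)\mathbb E\,c(R)/(\kappa-1)+3C/\varepsilon$. By Lemma 4 and (5), this is at most
$$(1+O(\varepsilon))\frac tM\Big(\sum_{\ell>m}Z_\ell+\varepsilon\sum_\ell Z_\ell\Big)+O_\varepsilon(C). \tag{8}$$

Take the union of the two sets and $r$, and let $H$ be its vertices in $V$. Since $\sum_\ell Z_\ell\le(1+O(\varepsilon))MC$, the bounds (7) and (8) give $c(H)\le(1+O(\varepsilon))tC+O_\varepsilon(C)$. The last term is absorbed for large $n$. If $\delta=0$, the union contains $V_1$, so $T\subseteq H$. $\square$

**Theorem 3 (Optimal Approximation of Cost).** *Fix $\varepsilon>0$ and $\bar\delta<1$. There is a deterministic $((1+\varepsilon)\rho(n,\delta),\delta)$-approximation that takes any rational $\delta\in[0,\bar\delta]$ as input, for instances with at most a fixed number of terminals. For $\delta=0$, the number of terminals is unrestricted. In particular, cost optimization can be approximated within $(1+\varepsilon)\ln n$.*

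*Proof.* It suffices to obtain the factor $1+O(\varepsilon)$. The case OPT $=0$ is solved by examining the components formed by the vertices of cost 0.

Otherwise, try every root $r$ and every power $C$ of $1+\varepsilon$ between 1 and $(1+\varepsilon)c(V)$. Delete the vertices with no path of cost at most $C$ to $r$, and solve (3). Skip the choice if $r$ or a terminal was deleted, or if (3) is infeasible. For some choice with $C\le(1+\varepsilon)\mathrm{OPT}$, the value of (3) is at least $U$.

If $\delta\le\varepsilon$, apply Lemma 6. The factor $1-\delta$ in $\rho$ is absorbed by $1+O(\varepsilon)$.

If $\delta>\varepsilon$, apply Lemma 6 with $\varepsilon$ in place of $\delta$. Then apply Lemma 5(2) with $Q=\{r\}$ and $\theta=(1-\delta)/(1-\varepsilon)$. The utility is at least $(1-\delta)U$, and the cost is at most $(1+O(\varepsilon))(1-\delta)C\ln\ln n+O_\varepsilon(C)$.

If $\delta>0$, connect each missing terminal at cost at most $C$. All additive terms are absorbed because $\rho(n,\delta)\ge(1-\bar\delta)\ln\ln n$. Return the cheapest solution found that has utility at least $(1-\delta)U$. $\square$

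**Theorem 4 (Optimal Approximation of Utility).** *For every fixed $\varepsilon>0$, utility optimization without terminals has a deterministic polynomial time $(1+\varepsilon)\ln\ln n$ approximation that never exceeds the budget.*

*Proof.* Let $H^*$ be optimal, let $v^*$ be its most expensive vertex, and put $C'=C-c(v^*)$. If $C'=0$, it is optimal to take $v^*$ together with all vertices of cost 0 that it reaches through such vertices.

Otherwise, root a spanning tree of $H^*$ at $v^*$ and apply Lemma 5(1) with $B=\varepsilon^2C'/6$. Add $\{v^*\}$ as a piece that is its own top. There are at most $C'/B+2=O_\varepsilon(1)$ pieces. Let $u_i$ be the utility of piece $i$. Let $C_i$ be its cost without its top, rounded up to a positive multiple of $\varepsilon B$. Then $C_i\le2B$ and $\sum_iC_i\le(1+2\varepsilon)C'$.

For piece $i$, make its top the root, set the cost of that vertex to 0, and delete vertices to make the graph $C_i$-proper. The value of (3) with budget $C_i$ is at least $u_i$. Lemma 6, with $\delta=\varepsilon$, gives utility at least $(1-\varepsilon)u_i$ at cost at most $tC_i$, where $t=(1+O(\varepsilon))\ln\ln n$. Apply Lemma 5(2) to this set, starting from the root alone, with
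$$\theta_i=\min\Big\{1,\ \frac{(1-2\varepsilon)C'}{tC_i}\Big\}.$$
The result costs at most $(1+\varepsilon)(1-2\varepsilon)C'+6B/\varepsilon\le C'$. The true cost of the top is at most $c(v^*)$, so the budget $C$ is respected.

The best of these sets has utility at least
$$(1-\varepsilon)\max_i\theta_iu_i\ \ge\ \frac{(1-\varepsilon)\,u(H^*)}{\sum_i1/\theta_i}\ \ge\ \frac{(1-\varepsilon)\,u(H^*)}{O_\varepsilon(1)+t\,\frac{1+2\varepsilon}{1-2\varepsilon}} .$$
Each set is computed from $v^*$, a top vertex, and one of $2/\varepsilon$ values of $C_i$. We try all such triples and return the best set within the budget. Rescaling $\varepsilon$ finishes the proof. $\square$

## 6 Summary and Discussion

The factor 1.36 of [9] can be replaced by any constant, even if only a fixed positive fraction of the desired utility is required. Under the conditions of Theorems 2 and 3, the exact threshold for missing a fraction $\delta$ is $\rho(n,\delta)$. Giving up one percent of the utility therefore lowers the threshold from $\ln n$ to $0.99\ln\ln n$, while giving up a larger constant fraction saves only proportionally.

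Several questions remain. Theorem 4 does not cover utility optimization with terminals. We do not know whether P $\ne$ NP suffices for the lower bounds of order $\ln\ln n$. Finally, our running times are polynomials of large degree depending on $\varepsilon$, so the algorithms are not yet practical for corridor design.
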